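# Differentiable Dual-Decomposition Can Converge to a Nowhere Differentiable Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in a conditional random field (CRF) is often trained by unrolling an iterative solver and back-propagating through it. The parallel dual-decomposition layer of Wang et al. is built for this purpose: every iteration is monotone for a convex dual bound and differentiable almost everywhere. One might expect its gradient to settle once its output has settled. We show that, with the max operator, this fails on an open set of inputs. On every sufficiently large square grid with at least three labels, there is an open set of potentials on which the output converges geometrically while its Jacobian grows exponentially with depth. For every ground truth, the limiting cross-entropy loss is continuous and nowhere differentiable on this set. The proof places a chaotic flow inside the decaying residual of the iteration. With the smoothed-max operator, the Jacobians converge, and their limit is bounded independently of the amount of smoothing.

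## 1. Introduction

Unrolled inference is a standard way to train a CRF together with the network that produces its potentials [2]. Wang, Lokhande, Singh, Kording and Yarkony [1] unroll dual-decomposition. They split a grid into chains, move all max-marginals towards their averages simultaneously, and decode with a softmax. They prove that the dual bound never increases, for both the max operator and the smoothed-max of [3], and report that the second trains better. At any finite depth, both layers are differentiable almost everywhere. We ask whether this survives as depth grows: *when the iteration converges, is its limit differentiable, and does back-propagation approach the derivative?*

Existing results point towards a positive answer. Sequential max-marginal averaging converges to a fixed point [4]. Derivatives of contractive iterations converge in the smooth case [5], and almost everywhere in the nonsmooth case [6]. Derivatives also converge for the Sinkhorn algorithm [7], and for weakly coupled belief propagation and mean-field layers [8], although transient growth is possible in unrolled solvers [9].

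The closest negative result is due to Bolte, Pauwels and Vaiter [6]. In their heavy-ball example, automatic differentiation diverges at one parameter value through the choices made at a kink, and the limit itself is constant. Chaos is known to spoil unrolled gradients [10] and to arise in large-step gradient descent on nonconvex problems [11]. The iteration of [1], however, is a small-step monotone method for a convex problem.

This paper makes three contributions:

1. We show that the iteration of [1], with its own step-size and chains, can follow a chaotic flow while it converges. The behavior survives all small perturbations of the potentials (Sections 3 and 4).
2. We deduce that on an open set of potentials the Jacobians explode almost everywhere and the limiting loss is nowhere differentiable (Theorem 4.1).
3. We prove that smoothing restores convergence of the Jacobians, with a limit bounded uniformly in the smoothing parameter. The limits of large depth and small smoothing therefore cannot be exchanged (Section 5).

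## 2. The Unrolled Dual-Decomposition Layer

Consider an $n\times n$ grid with labels $\{0,\dots,L-1\}$. The potentials $\theta=(\psi,\phi)$ are arbitrary real tables $\psi_i(l)$ and $\phi_{ij}(l,l')$. The chains are either the rows and columns, or these together with the stride-2 chains used in [1]. Each edge lies in one chain. Each pixel lies in $d$ chains, where $d=2$ or $d=4$ respectively.

Chain $t$ has its own unary terms $\psi_i^t$, initially $\psi_i/d$. The *score* of a labeling $\mathbf l$ of $t$ is
$$s^t(\mathbf l)=\sum_{i\in t}\psi_i^t(l_i)+\sum_{ij\in t}\phi_{ij}(l_i,l_j).$$
The max-marginal $\mu_i^t(l)$ is the largest score with $l_i=l$, and $\bar\mu_i(l)$ is its mean over the chains through $i$. One iteration performs all the updates
$$\psi_i^t(l)\leftarrow\psi_i^t(l)+\alpha\big(\bar\mu_i(l)-\mu_i^t(l)\big),\qquad \alpha=1/n.\tag{1}$$

As in the experiments of [1], we run a fixed number $k$ of iterations. The output $p_k(\theta)$ consists of the distributions $p_i(l)\propto\exp\sum_t\mu_i^t(l)$. For a ground truth $\mathbf l^*$, the loss is $\ell_k(\theta)=-\sum_i\log p_i(l_i^*)$.

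Scores and max-marginals are continuous and piecewise affine in $\theta$, so one-sided directional derivatives $\partial_\Delta$ always exist. Call $\theta$ *regular* if each score and max-marginal, at each iteration, is affine near $\theta$. Almost every $\theta$ is regular. At such a point, all labelings attaining a max-marginal have the same gradient. Back-propagation then returns the true Jacobian, however ties are broken.

## 3. A Chaotic Flow inside the Fixed-Point Iteration

We first choose a flow, then approximate it by maxima of linear forms, and finally realize these on the grid. The last step resembles an analog circuit. Scores act as voltages, averaging acts as a resistor, and labelings that share a segment act as a current mirror.

### 3.1. The Model Flow

The flow uses Kuznetsov's idea of two oscillators that alternately pass a multiplied phase to each other [12]. We add a decaying amplitude and an accumulator. Expansion combined with slower decay is the classical source of Weierstrass-type functions [13].

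For $x\in\mathbb R^7$, put $r=-x_7$ and
$$\Omega=\{x:\ r>0,\ -5r\le x_c\le -r\text{ for }c=1,\dots,7\}.$$
On $\Omega$ we have $|x|\le13r$. Read the six numbers $3+x_c/r$, $c\le6$, as the real and imaginary parts of $\zeta_1,\zeta_2,\zeta_3\in\mathbb C$. Write $\zeta_2=|\zeta_2|e^{i\vartheta}$ and $\zeta_3=\rho e^{2\pi i\tau/20}$, lifting angles continuously.

Let $g_1,g_2\ge0$ be smooth and $20$-periodic, supported in $[3,4]$ and $[4,5]$ modulo $20$, each with integral $\Gamma$ over a period. For an integer $\Lambda$, let $S$ be a smooth map from $\mathbb C$ to the closed unit disc with $S(\zeta)=(\zeta/|\zeta|)^\Lambda$ for $|\zeta|\ge1/2$. The flow is
$$\begin{gathered}\dot r=-r,\qquad\dot\tau=1,\qquad\dot\rho=1-\rho,\qquad\dot w=x_1,\\ \dot\zeta_1=g_1(\tau)(\zeta_2-\zeta_1),\qquad\dot\zeta_2=g_2(\tau)\big(S(\zeta_1)-\zeta_2\big).\end{gathered}\tag{2}$$
Cut off the $\zeta$-equations smoothly in $\rho<1/2$. Then $\dot x=f(x)$, where $f$ is smooth and homogeneous of degree one on $\{r>0\}$.

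Let $\Sigma$ be the set where $r>0$, $|\zeta_1|\le3/2$ and $|\zeta_2|,\rho\in[3/4,5/4]$. Primes denote components of tangent vectors. Given $\beta>0$, a tangent $(x',w')$ at a point of $\Sigma$ is *steep* if
$$\max\big\{|r'|/r,\ |w'|/r,\ |\tau'|,\ |\rho'|,\ |\zeta_1'|,\ \big||\zeta_2|'\big|\big\}<\beta\vartheta'.$$
We consider sequences that satisfy, for a step $\epsilon\le\eta$,
$$\begin{aligned}|x_{k+1}-x_k-\epsilon f(x_k)|+|w_{k+1}-w_k-\epsilon x_{k,1}|&\le\epsilon\eta|x_k|,\\ |x'_{k+1}-x'_k-\epsilon Df(x_k)x'_k|+|w'_{k+1}-w'_k-\epsilon x'_{k,1}|&\le\epsilon\eta|x'_k|.\end{aligned}\tag{3}$$

**Lemma 3.1.** *For every $\beta\in(0,1)$ and all large $\Lambda$, there is $\Gamma$ such that the following holds for all small $\eta$. Start in $\Sigma$ with $|\tau_0|\le1$ and a steep tangent, and take $k$ steps satisfying (3), where $T=k\epsilon\le21$. Then $x_k\in\Omega$. If also $T\ge19$, then $x_k\in\Sigma$, the new tangent is steep, and*
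$$\vartheta_k'\ge\tfrac\Lambda2\vartheta_0',\qquad|\tau_k-\tau_0-T|\le\tfrac14,\qquad|w_k-w_0-r_0\Phi_T(x_0)|\le e^{-15}r_0.$$
*Here*
$$\Phi_T=(1-e^{-T})(\operatorname{Re}\zeta_1-3)+E_T(\tau)\operatorname{Re}(\zeta_2-\zeta_1),$$
*where $E_T$ is $1$-Lipschitz on $[-1,1]$ with values in $[e^{-6},1]$.*

*Proof.* The exact flow keeps all $|\zeta_j|\le3/2$, so it stays in the interior of $\Omega$. For $T\in[19,21]$ it crosses the support of $g_1$, then that of $g_2$, once each. Thus
$$\zeta_1^+=\zeta_2+e^{-\Gamma}(\zeta_1-\zeta_2),\qquad\zeta_2^+=S(\zeta_1^+)+e^{-\Gamma}\big(\zeta_2-S(\zeta_1^+)\big).$$
Integrating $\dot w=r(\operatorname{Re}\zeta_1-3)$ gives $w^+=w+r\Phi_T$ with
$$E_T(\tau)=e^\tau\int_3^{\tau+T}e^{-u}\Big(1-e^{-\int_0^ug_1}\Big)\,du.$$
This function has the stated bounds when $\Gamma\ge1$.

As $\Gamma\to\infty$, the pair $(\zeta_1^+,\zeta_2^+)$ tends in $C^1$ to $(\zeta_2,e^{i\Lambda\vartheta})$. In this limit a steep tangent has its $\vartheta'$ multiplied by $\Lambda$. Its other components in the definition of steepness become at most an absolute constant times the old $\vartheta'$. Taking $\Lambda$ large, and then $\Gamma$ large, gives all the conclusions for the exact flow with a uniform margin.

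By homogeneity we may normalize $r_0=\vartheta_0'=1$. Then (3) is a perturbed Euler scheme for a smooth system and its linearization, with bounded initial data. By the discrete Grönwall inequality, its error up to time $21$ is $O(\eta)$. ∎

For small $\eta$, (3) also gives, while $x_k\in\Omega$,
$$e^{-1.1\epsilon}\le r_{k+1}/r_k\le e^{-0.9\epsilon},\qquad|w_{k+1}-w_k|\le6\epsilon r_k.\tag{4}$$
From now on, $\beta$ is a small absolute constant, and $\Lambda,\Gamma,\eta$ are as in the lemma.

### 3.2. Approximation by Max Units

A *unit* $j$ contributes $\omega_j\max(\mathbf a_j\cdot x,\mathbf b_j\cdot x)$ to coordinate $c_j$. Here $\omega_j$ is real and $\mathbf a_j,\mathbf b_j$ are nonnegative integer vectors. A *pattern* $\chi$ chooses $\chi_j\in\{0,1\}$ for each unit, giving the matrix
$$F_\chi=\sum_j\omega_j\,\mathbf e_{c_j}\big(\mathbf a_j+\chi_j(\mathbf b_j-\mathbf a_j)\big)^{\top}.$$
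The pattern *fits* $x$ if $\chi_j=1$ whenever $(\mathbf b_j-\mathbf a_j)\cdot x>r/3$, and $\chi_j=0$ whenever this quantity is below $-r/3$. The next lemma is the usual ridge-function approximation [14], with some tolerance for wrong patterns.

**Lemma 3.2.** *There are finitely many units such that $\|F_\chi-Df(x)\|\le\eta/4$ whenever $x\in\Omega$ and $\chi$ fits $x$.*

*Proof.* On the box $\Omega\cap\{r=1\}$, approximate each component of $f$ in $C^1$ by a polynomial. By polarization, this is a finite sum of polynomials $g(\mathbf n\cdot x)$ with $\mathbf n$ integral. It suffices to treat one homogeneous extension $r\,g(u)$, where $u=\mathbf n\cdot x/r$. Its gradient is a fixed linear function of the slope and intercept of the tangent to $g$ at $u$.

Interpolate $g$ linearly on the mesh $\mathbb Z/q$. The extension of the interpolant is a linear function plus a combination of hinges $r(qu-j)^+$, whose arguments are integer linear forms in $x$. A fitting pattern is forced at all but at most one knot. It therefore selects the line of a mesh cell within $1/q$ of $u$, whose slope and intercept are within $O(1/q)$ of those of the tangent.

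Finally, $((\mathbf b-\mathbf a)\cdot x)^+=\max(\mathbf a\cdot x,\mathbf b\cdot x)-\mathbf a\cdot x$, and linear functions are sums of units with $\mathbf a=\mathbf b$. ∎

### 3.3. Tracks

Label $0$ is the *background*. A *site* is a pair $u=(i,l)$ with $l\ne0$. In each chain we will specify *arcs*, each from a site to a site at the next pixel. A *track* is a maximal directed path. A site without arcs in a chain is a *singleton* track there. A site is *active* if it has an arc in some chain. We identify a track with the labeling that follows it and is $0$ elsewhere.

In each chain, give every arc weight $3$. Give a site weight $-1$, subtract another $1$ if it has an incoming arc, and another $1$ if it has an outgoing arc. All other weights are zero. A site weight in a chain can be absorbed into an adjacent pairwise table, because that edge belongs to no other chain. This defines potentials $\theta^0$.

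Split a labeling into maximal runs along arcs. A run scores $-1$ if it is a whole track, and at most $-2$ otherwise. So under $\theta^0$ the background labeling scores $0$, tracks score $-1$, and all other labelings score at most $-2$.

**Lemma 3.3.** *Suppose that up to iteration $k$ all scores differ by less than $1/2$ from these reference values. Then $\mu_u^t$ is the largest score of a track of $t$ through $u$. The score of a track $\pi$ of $t$ changes by*
$$\alpha\sum_{u\in\pi}(\bar\mu_u-\mu_u^t)+e_k^\pi.\tag{5}$$
*The terms $e_k^\pi$ and the updates of $\psi_i^t(0)$ depend only on the initial background scores. If these have magnitude at most $b$, then both have magnitude at most $3b\,(0.99)^k$.*

*Proof.* The gaps between the reference values give the first claim, and also $\mu_i^t(0)=s^t(\mathbf 0)$. Equation (5) follows from (1), with $e_k^\pi$ collecting the background updates.

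The background scores evolve by the following stochastic matrix. From chain $t$, pick each of its pixels with probability $1/n$ and move to a uniform chain through that pixel. With the remaining probability, stay at $t$. Every chain has at least $n/3$ pixels. Hence any given column is reached in two steps, via a row, with probability at least $1/(3d^2n)$. The oscillation of the background scores therefore shrinks by a factor $47/48$ every two steps. This oscillation bounds the sum of the magnitudes of the background updates in a chain. ∎

In the next two subsections we omit $e_k^\pi$. A dot denotes the derivative along the vector field $\sum_{u\in\pi}(\bar\mu_u-\mu_u^t)$, of which (5) is an Euler step.

### 3.4. Reservoirs and Gadgets

**Reservoirs.** Color the first $8W$ columns with colors $0,\dots,7$, using each color $W$ times. The gadgets below determine $W$ and the order of the colors. Color rows $2,\dots,8N+1$ cyclically. In the resulting rectangle, run a path of arcs along every row and every column. Row paths use label $1$. A column path uses label $1$ in rows of its own color and label $2$ elsewhere.

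*Reservoir $c$* consists of all tracks through the sites of the paths of color $c$. The eight reservoirs are disjoint and have the same number $M\asymp N$ of tracks. Let $v_c$ be the mean score in reservoir $c$, and let $z$ list the deviations from these means.

A site in row 1 is *tapped to color $c$* if its column has color $c$ and an arc joins it to the column path below. Its term $\bar\mu_u-\mu_u^{\rm col}$ in (5) is the *current* into that column. Let $J$ be the vector of currents. Constants $c_0,C>0$ and $O(\cdot)$ are independent of $N$ and $n$ in the rest of this section.

**Lemma 3.4.** *$M\dot v_c$ is the total current into color $c$, and $(|z|^2)^{\displaystyle\cdot}\le-c_0|z|^2+C|J|^2/N$.*

*Proof.* The $d$ terms of a reservoir site sum to zero, which gives the first claim. In one reservoir,
$$\langle z,\dot z\rangle=-\mathcal E+\sum_\pi z_\pi J_\pi,$$
where $\pi$ ranges over column tracks, and $\mathcal E=\sum_{u,t}(\mu_u^t-\bar\mu_u)^2$ is summed over the sites below row 1.

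Fix a column track $\pi_0$. The tracks meeting a band of eight consecutive rows are bounded in number and are connected through the sites of that band. The sum of $(z_\pi-z_{\pi_0})^2$ over them is thus at most $C$ times the band's share of $\mathcal E$. Summing over the $N$ bands, and using that $z$ sums to zero, gives $|z|^2+Mz_{\pi_0}^2\le C\mathcal E$. Young's inequality finishes the proof. ∎

**Gadgets.** Fix an integer $m\ge20\max_j\{1,|\mathbf a_j|_1,|\mathbf b_j|_1\}$. A gadget with data $\mathbf a,\mathbf b,c,R$ occupies consecutive pixels $0,\dots,R+1+2m$ of row 1. It has three parts.

- The *spine* is a path with label $1$ on pixels $0,\dots,R+1$. Its first site is tapped to color $0$.
- Two *branches*, with labels $1$ and $2$, continue the spine over the remaining $2m$ pixels. The first is tapped at the first $m$ of these, and the second at the last $m$. The numbers of taps to colors $1,\dots,7$ are the entries of $\mathbf a$ and $\mathbf b$ respectively. The remaining taps go to color $0$.
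- The $R$ *readers* are the sites with label $2$ at pixels $j=1,\dots,R$, all tapped to color $c$. In a *positive* gadget, reader $j$ has an arc to spine site $j+1$. In a *negative* gadget, it has an arc from spine site $j-1$.

Let $P,Q$ be the scores of the two tracks formed by the whole spine and a branch. Put $\kappa=(Q-P)^+$ and $H=P+\kappa$. For now we assume the ordering condition
$$\text{every track through a reader scores at most }H.\tag{O}$$

A negative reader lies on one row track. A positive reader lies on two, whose scores differ by $Q-P$, and we record only the one through the first branch. The row max-marginal of a reader is its recorded score, plus $\kappa$ if the gadget is positive. Under (O), the row max-marginal is $H$ on the spine, and $P$ and $Q$ on the two branches.

Let $y$ list $P$, $Q$, the recorded scores, and the scores of the singleton tracks at the gadget's sites. Let $h$ list the scores of the column tracks. Then
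$$\dot y=Ay+Bh+B'\kappa\tag{6}$$
for constant matrices $A,B,B'$, and the currents are linear in $(y,h,\kappa)$.

**Lemma 3.5.**

1. *All eigenvalues of $A$ are negative.*
2. *A vector $y^{\rm d}$ of differences of entries of $y$, including $Q-P$, satisfies $\dot y^{\rm d}=A_{\rm d}y^{\rm d}+B_{\rm d}h$, with $A_{\rm d}$ symmetric negative definite.*
3. *Hold the columns of color $0$ at $0$, and those of colors $1,\dots,7$ at the entries of $x$. Treat $\kappa$ as a free input. At the equilibrium of (6),*
$$Q-P=\frac{(\mathbf b-\mathbf a)\cdot x}{m},\qquad H=\frac{\mathbf a\cdot x+m\kappa}{m+1}.$$
*Each reader has row max-marginal $x_c\pm H$ and current $\pm H/2$, with the sign of the gadget. The other currents do not depend on $R$.*

*Proof.* Averaging at a site couples its $d$ max-marginals by the Laplacian of a complete graph with weights $1/d$. A connected Laplacian with at least one vertex held at zero is positive definite.

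Pair the sites of the two branches, taps with taps. Let $y^{\rm d}$ consist of $Q-P$ and the differences of corresponding singleton scores. The spine terms cancel, which gives (2).

Complete $y^{\rm d}$ to a coordinate system with two further blocks. One contains $P$ and the singletons of the spine and first branch. The other contains the readers' scores and singletons. When $h=\kappa=0$, each block evolves by minus a Laplacian grounded at its taps, plus input from earlier blocks. This gives (1).

At equilibrium every singleton at $u$ equals $\bar\mu_u$. An untapped site then contributes nothing to its row tracks. A tap contributes $(h-\mu_u^{\rm row})/2$ to them, and the opposite to its column. Thus $\dot P=\dot Q=0$ reads
$$\mathbf a\cdot x-mP=\mathbf b\cdot x-mQ=H,$$
which gives the two formulas. A positive reader's track receives $H/2$ from the first branch. A negative reader's track receives $-H/2$ from the first spine site. In both cases the reader must pass this amount to its column. ∎

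For each unit $j$, install a gadget with data $\mathbf a_j,\mathbf b_j,c_j$, the sign of $\omega_j$, and $R=\lfloor2(m+1)|\omega_j|K^2\rfloor$ readers. Also install $K$ gadgets with $\mathbf a=\mathbf b=\mathbf e_1$ and no readers. Place all gadgets side by side, and complete the coloring of the columns.

Take $\kappa=\chi_j(\mathbf b_j-\mathbf a_j)\cdot x/m$ in gadget $j$, and let $I_c$ be the total equilibrium current into color $c$. With $K^*=K(2m-1)/(2m+2)$, Lemma 3.5 gives
$$\big|K^{-2}(I_c-I_0)_{c=1}^7-F_\chi x\big|+\big|I_0/K^*-x_1\big|\le C|x|/K,\tag{7}$$
where $C$ is also independent of $K$. Fix $K$ so that the right side is at most $\eta|x|/4$.

From now on, $y$ collects all gadgets. Let $y^*(x)$ be the equilibrium with $\kappa=((\mathbf b-\mathbf a)\cdot x)^+/m$ in each gadget. It is Lipschitz and positively homogeneous. For $x\in\Omega$ it has $|H|\le r/4$, while $x_c\le-r$. Hence $y^*(x)$ satisfies (O) with margin $r/2$.

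### 3.5. Reduction to the Slow Variables

Large reservoirs move slowly, so the gadgets stay near equilibrium. We prove this with a composite Lyapunov function, as in singular perturbation theory [15]. The estimate must hold for every pattern, because we will apply it to derivatives as well as to states.

Adding a constant to all track scores changes no increment. We therefore measure $y$ and $h$ relative to $v_0$, put $\hat v=(v_c-v_0)_{c=1}^7$, and take $\xi=(\hat v,z,y)$ as the state. Let $\mathcal A_\chi$ be the linear vector field obtained by setting $\kappa=\chi_j(Q-P)$ in each gadget $j$.

**Lemma 3.6.** *For large $N$, and then large $n$, there are a closed cone $\mathcal C$ and linear functions $x(\xi)$, $w(\xi,v_0)$ such that, for every $\chi$ and every nonzero $\xi\in\mathcal C$:*

1. *$\xi+\alpha\mathcal A_\chi\xi$ lies in the interior of $\mathcal C$.*
2. *$|\xi|=O(N^{1/8})|x|$. The quantities $x-\hat v$, $w-K^2v_0/K^*$, $z$, $\dot v_0$ and, in each gadget, $m(Q-P)-(\mathbf b-\mathbf a)\cdot x$ are $O(N^{-1/8})|x|$.*
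3. *With $\epsilon=K^2\alpha/M$, we have $|\alpha\dot x-\epsilon F_\chi x|+|\alpha\dot w-\epsilon x_1|\le\epsilon\eta|x|/2$.*

*The interior of $\mathcal C$ contains $\xi^*(\hat v)=(\hat v,0,y^*(\hat v))$ for every $\hat v\ne0$.*

*Proof.* In the relative coordinates, (6) gains the term $-\dot v_0\mathbf 1$. We have $|J|\le C|\xi|$ and $|\dot v|\le C|\xi|/N$.

Let $V_0=|z|^2$. Let $V_1$ be the squared distance of $y^{\rm d}$ from its equilibrium at $\hat v$, which is linear in $\hat v$. Let $V_2=\|y\|_*^2$, where $\|\cdot\|_*$ is a quadratic Lyapunov norm for $A$. Since $|\kappa|\le C|\hat v|+\sqrt{V_1}$, Lemmas 3.4 and 3.5 give
$$\begin{aligned}\dot V_0&\le-c_0V_0+C|\xi|^2/N,\\ \dot V_1&\le-c_0V_1+CV_0+C|\xi|^2/N,\\ \dot V_2&\le-c_0V_2+C(V_0+V_1+|\hat v|^2).\end{aligned}$$
For a small fixed $c_1>0$, the sum $V=V_0+c_1V_1+N^{-1/2}V_2$ therefore satisfies $\dot V\le-c_2V+CN^{-1/2}|\hat v|^2$, with $c_2>0$.

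Put $G=V-N^{-1/4}|\hat v|^2$ and $\mathcal C=\{G\le0\}$. At $\xi^*(\hat v)$ we have $V=O(N^{-1/2})|\hat v|^2$, so $G<0$. On $\mathcal C$,
$$|z|+\sqrt{V_1}=O(N^{-1/8})|\hat v|,\qquad|y|=O(N^{1/8})|\hat v|,\qquad|\dot v|=O(N^{-7/8})|\hat v|.$$
It follows that $\dot G\le-c_2G-\frac12c_2N^{-1/4}|\hat v|^2$ on $\mathcal C$. An Euler step adds at most $C_N\alpha^2|\hat v|^2$ to $G+\alpha\dot G$. This proves (1) for large $n$.

Write the vector of total currents as $Zy$ plus terms in $h$ and $\kappa$, and set $\tilde v=v-M^{-1}ZA^{-1}y$. By (6), $M\dot{\tilde v}$ equals the vector of equilibrium currents for the present $(h,\kappa)$, plus $\dot v_0ZA^{-1}\mathbf 1$. Define $x_c=\tilde v_c-\tilde v_0$ and $w=K^2\tilde v_0/K^*$. The displayed bounds give (2). They also give $M\dot{\tilde v}=(I_c)_{c=0}^7+O(N^{-1/8})|x|$, so (3) follows from (7). ∎

## 4. Gradients of the Decoded Output and the Training Loss

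**Theorem 4.1.** *Let $d\in\{2,4\}$, $L\ge3$ and $\delta\in(0,1]$. For all sufficiently large $n$, there are an open ball $U$ in the space of all potentials, a direction $\Delta$, and constants $c_0>0$ and $\lambda>1$ such that:*

1. *The dual variables and the outputs $p_k$ converge uniformly on $U$ at a geometric rate. In particular, $\ell_\infty=\lim\ell_k$ is continuous on $U$.*
2. *$|\partial_\Delta p_k(\theta)|\ge c_0\lambda^k$ for all $\theta\in U$ and all $k$.*
3. *For every ground truth and every $\theta\in U$,*
$$\limsup_{\sigma\downarrow0}\frac{|\ell_\infty(\theta+\sigma\Delta)-\ell_\infty(\theta)|}{\sigma^\delta}=\infty.$$
4. *For every ground truth and every segment in $U$ parallel to $\Delta$, the mean of $|\partial_\Delta\ell_k|$ over the segment is at least $\lambda^k$ for all large $k$.*

*Proof.* Carry out Section 3 with $(\Lambda/2)^\delta>e^{24}$.

**The ball and the direction.** Site weights can set the recorded track scores arbitrarily without changing background scores or inactive sites. Indeed, set $P$ and $Q$ at branch sites, then each reader's score at the reader. Every other recorded track is disjoint from the other tracks of its chain.

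Let $x^\circ$ be the point with $r=1$, $\zeta_1=0$ and $\zeta_2=\zeta_3=1$. The tangent $(\mathbf e_4,0)$ there changes only $\vartheta$, so it is steep. Center $U$ at the modification of $\theta^0$ with $v_0=-1$ and $\xi=r^\circ\xi^*(x^\circ)$. Let $\Delta$ change $\xi$ by $\xi^*(\mathbf e_4)$ and leave $v_0$ fixed. We choose $r^\circ>0$ small after $n$, and the radius of $U$ last.

Primes now denote $\partial_\Delta$. By Lemma 3.6, throughout $U$ the initial state and tangent lie in the interior of $\mathcal C$. Moreover $x_0\in\Sigma$, $|\tau_0|\le1/2$, and the tangent is steep.

**The iteration follows the flow.** We prove the following by induction on $k$, for all $\theta\in U$ at once:

- the hypothesis of Lemma 3.3 holds;
- $\xi_k,\xi_k'\in\mathcal C\setminus\{0\}$ and $x_k\in\Omega$;
- (3) holds at all earlier steps;
- $D_k:=\|y_k-y^*(x_k)\|_*\le C_1N^{-1/8}r_k$, with $C_1$ independent of $N$.

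The last item and the margin $r/2$ imply (O). Choose $\chi_j$ by the sign of $Q-P$, or by the sign of $Q'-P'$ at a tie. Since $\Delta$ does not affect the background,
$$\xi_{k+1}=\xi_k+\alpha\mathcal A_\chi\xi_k+e_k,\qquad\xi'_{k+1}=\xi'_k+\alpha\mathcal A_\chi\xi'_k.$$
By (4), $r_k$ decays more slowly than $0.99^k$. Shrinking $U$ therefore makes the background terms arbitrarily small relative to $r_k$, uniformly in $k$. Lemma 3.6(1) and compactness of the unit sphere keep both vectors in $\mathcal C\setminus\{0\}$.

By Lemma 3.6(2), $\chi$ fits $x_k$. Lemmas 3.2 and 3.6(3), together with Euler's identity $Df(x)x=f(x)$, give (3) at step $k$.

Define return times as follows. Put $k_0=0$, and choose $k_{j+1}$ so that $\epsilon(k_{j+1}-k_j)$ is within $1/4$ of $20(j+1)-\tau_{k_j}$. By Lemma 3.1, each return is in $\Sigma$, with a steep tangent and $|\tau_{k_j}-20j|\le1/2$. Applying that lemma from the latest return gives $x_{k+1}\in\Omega$.

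Next, Lemma 3.6(2) gives $\dot y=A(y-y^*(x))+O(N^{-1/8})r$. Also $|x_{k+1}-x_k|=O(\alpha/N)r_k$. Hence, with constants independent of $N$ and $n$,
$$D_{k+1}\le(1-c_0\alpha)D_k+C\alpha N^{-1/8}r_k,\qquad r_{k+1}\ge(1-C\alpha/N)r_k.$$
This preserves the last item for a suitable $C_1$ and large $N$.

From here on, constants may depend on $N$ and $n$. The updates at active sites are $O(r_k)$, and so sum to $O(r^\circ)$. The background updates are bounded by Lemma 3.3. At an inactive site, $\mu_u^t-\bar\mu_u$ contracts by $1-\alpha$, up to the background terms. All scores thus stay as close to their reference values as we wish. This completes the induction. All updates decay geometrically, which proves (1).

**Growth of the Jacobian.** Constants may now also depend on $U$. Lemma 3.1 and (4) give
$$\vartheta'_{k_j}\ge c_0(\Lambda/2)^j,\qquad r_{k_j}\ge c_0e^{-24j},\qquad k_j\le21j/\epsilon.\tag{8}$$
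Since $|x'|$ is at least a constant times $r\vartheta'$ on $\Sigma$, it grows exponentially along the returns. By (3), it loses at most a constant factor between them.

At a pixel where a row of color $0$ meets a column of color $c\ge1$, Lemma 3.6(2) gives
$$\partial_\Delta\log\frac{p_i(2)}{p_i(1)}=d\,x'_c+O(N^{-1/8})|x'|,$$
with a constant independent of $N$. Choose $c$ to maximize $|x_c'|$. The probabilities are bounded away from zero, so (2) follows.

**Oscillation of the accumulator.** Fix a segment $\{\theta+\sigma\Delta:0\le\sigma\le\sigma_0\}$ in $U$, and use the return times of $\theta$ for all its points. Put $\mathcal I_{-1}=[0,\sigma_0]$. Let $\mathcal I_j$ be the longest initial subinterval of $\mathcal I_{j-1}$ on which $\vartheta_{k_j}$ increases by at most $2\pi$.

Inductively, on $\mathcal I_{j-1}$ the point $x_{k_j}$ lies in $\Sigma$, has a steep tangent and satisfies (8). Steepness gives $|\tau_{k_j}-20j|\le1/2+2\pi\beta\le1$ on $\mathcal I_j$, so Lemma 3.1 continues the induction. Thus $|\mathcal I_j|\le C(2/\Lambda)^j$. Once this is less than $\sigma_0$, some interval has been cut, and from that stage on the angle makes a full turn on every $\mathcal I_j$.

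By (4), $|w_\infty-w_k|\le10r_k$. With $T=\epsilon(k_{j+1}-k_j)$, Lemma 3.1 then gives, on $\mathcal I_j$,
$$\big|w_\infty-w_{k_j}-r_{k_j}\Phi_T(x_{k_j})\big|\le e^{-14}r_{k_j}.$$
Let $\bar r$ be the value of $r_{k_j}$ at $\sigma=0$. By steepness, $\log r$, $\tau$, $\zeta_1$, $|\zeta_2|$ and $w/\bar r$ vary by $O(\beta)$ on $\mathcal I_j$, with absolute constants. The term $E_T(\tau)|\zeta_2|\cos\vartheta$ of $\Phi_T$ oscillates by at least $\frac32e^{-6}$. Since $\beta$ is small,
$$\operatorname{osc}_{\mathcal I_j}w_\infty\ge\big(\tfrac32e^{-6}-4e^{-14}-O(\beta)\big)\bar r\ge e^{-6}\bar r.\tag{9}$$

**The loss.** Since $\xi_k\to0$, every active site has limiting logit $dv_\infty$, where $v_\infty=K^*w_\infty/K^2$. The other logits do not depend on $\sigma$. Along the segment, $\ell_\infty$ is therefore a smooth function of $v_\infty$, with derivative
$$d\Big(\sum_{(i,l)\text{ active}}p_i(l)-\#\{i:(i,l_i^*)\text{ is active}\}\Big).$$
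At the reference scores every summand equals $1/(e^d+L-1)$, so the sum is irrational. For small $r^\circ$ and $U$, the derivative is thus bounded away from zero for every ground truth.

By (8) and (9), $\ell_\infty$ oscillates by at least $c_0e^{-24j}$ on $\mathcal I_j$, an interval of length at most $C(2/\Lambda)^j$ starting at $0$. Since $(\Lambda/2)^\delta>e^{24}$, this proves (3).

For (4), note that these bounds are uniform in the starting point. Lay such intervals end to end over the first half of the segment. There are at least $c_0\sigma_0(\Lambda/2)^j$ of them. Take $j=\lfloor c_3k\rfloor$, with $c_3>0$ so small that $\sup_U|\ell_k-\ell_\infty|=o(e^{-24j})$. The total variation of $\ell_k$ on the segment is then at least a constant times $\sigma_0(\Lambda e^{-24}/2)^j$. Decreasing $\lambda$ if necessary gives (4). ∎

**Relation to Nonsmooth Automatic Differentiation.** Unlike the example of [6], this failure does not involve tie-breaking. Almost every point of $U$ is regular, and there the true Jacobian explodes. Nor can another differentiation rule recover the derivative of the limiting loss, since by (3) there is none. The positive results of [6] assume a contraction with a unique fixed point. Here the fixed point reached records the whole trajectory, through $w_\infty$.

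**Scope.** The instances in $U$ are easy for MAP inference. Every chain prefers the background, so the relaxation is tight, and the agreement test in Algorithm 1 of [1] would stop at once. The theorem concerns the fixed-depth layer used for training, whose loss sees all labels. The required grid is very large and $U$ is small. We make no claim about typical potentials or about the sizes and depths used in [1].

## 5. The Smoothed-Max Operator

For $\gamma>0$, replace $\mu_i^t(l)$ in the update and the decoder by
$$\nu_i^t(l)=\gamma\log\sum_{\mathbf l:\,l_i=l}e^{s^t(\mathbf l)/\gamma},$$
and call the output $p_k^\gamma$. The next result holds for any graph covered by trees with each edge used once, with $1/\alpha$ equal to the largest number of vertices in a tree.

**Theorem 5.1.** *For every $\gamma>0$, the outputs $p_k^\gamma$ converge to a real-analytic function $p_\infty^\gamma$, and $\nabla p_k^\gamma(\theta)\to\nabla p_\infty^\gamma(\theta)$ at every $\theta$. Moreover $\|\nabla p_\infty^\gamma(\theta)\|\le C$, where $C$ depends only on the decomposition and on $L$.*

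The proof is in Appendix A. The convergence argument follows [5, 7], and the bound comes from [16, 17].

**Corollary 5.2.** *For almost every $\theta$ in the ball of Theorem 4.1,*
$$\lim_{k\to\infty}\lim_{\gamma\downarrow0}\|\nabla p_k^\gamma(\theta)\|=\infty,\qquad\sup_{\gamma>0}\lim_{k\to\infty}\|\nabla p_k^\gamma(\theta)\|<\infty.$$

*Proof.* Let $\theta$ be regular. The gradient of $\nu_i^t(l)$ is a Gibbs average of gradients of scores. As $\gamma\downarrow0$, the weights concentrate on maximizers, and these share one gradient. Induction on the iteration gives $\nabla p_k^\gamma(\theta)\to\nabla p_k(\theta)$. Now apply Theorems 4.1(2) and 5.1. ∎

In particular, the uniform bound of Theorem 5.1 does not extend to intermediate depths.

## 6. Conclusion

Monotonicity of the dual bound, geometric convergence and almost-everywhere differentiability of each iteration do not give dual-decomposition a differentiable limit. With the max operator, the limiting loss can be nowhere differentiable on an open set, and the back-propagated Jacobians explode almost everywhere on it. With the smoothed-max operator, the limit is analytic and back-propagation converges to its derivative.

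Two questions remain. Our crossings and readers use two foreground labels, so the binary case is open. It would also be useful to know the smallest grid on which the failure occurs.

## References

[1] S. Wang, V. Lokhande, M. Singh, K. Kording, and J. Yarkony. End-to-end training of CNN-CRF via differentiable dual-decomposition. arXiv:1912.02937, 2019.

[2] S. Zheng et al. Conditional random fields as recurrent neural networks. In *Proc. of ICCV*, 2015.

[3] A. Mensch and M. Blondel. Differentiable dynamic programming for structured prediction and attention. In *Proc. of ICML*, 2018.

[4] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *Proc. of ICML*, 2024.

[5] J. C. Gilbert. Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1, 1992.

[6] J. Bolte, E. Pauwels, and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. arXiv:2206.00457, 2022.

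[7] E. Pauwels and S. Vaiter. The derivatives of Sinkhorn–Knopp converge. arXiv:2207.12717, 2022.

[8] J. S. H. Baxter. DeepFlow: Two convergent differentiable approaches for pairwise conditional random fields. arXiv:2610.16546, 2026.

[9] S. Mehmood, F. Knoll, and P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

[10] L. Metz, C. D. Freeman, S. S. Schoenholz, and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.

[11] S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.

[12] S. P. Kuznetsov. Example of a physical system with a hyperbolic attractor of the Smale–Williams type. *Physical Review Letters*, 95:144101, 2005.

[13] J. L. Kaplan, J. Mallet-Paret, and J. A. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory and Dynamical Systems*, 4, 1984.

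[14] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

[15] P. Kokotović, H. K. Khalil, and J. O'Reilly. *Singular Perturbation Methods in Control*. Academic Press, 1986.

[16] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

[17] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38, 1990.

## Appendix A. Proof of Theorem 5.1

Let $q=(q_i^t)$ be the change of the unary terms from their initial values. It lies in $\mathcal H=\{q:\sum_tq_i^t=0\text{ for all }i\}$. Let $\mathcal H_0$ be the subspace where every $q_i^t$ is constant over labels. Adding an element of $\mathcal H_0$ changes neither the output nor the dual objective
$$D(q)=\gamma\sum_t\log\sum_{\mathbf l}e^{s^t(\mathbf l)/\gamma},$$
and it changes the update by an element of $\mathcal H_0$. We therefore work on $\mathcal H/\mathcal H_0$. Write $\mathbb E_t$ for expectation under the distribution proportional to $e^{s^t/\gamma}$. For $a\in\mathcal H$, put $X_t^a=\sum_{i\in t}a_i^t(l_i)$.

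**Iterates.** The Hessian of $D$ is $\gamma^{-1}\sum_t\operatorname{Var}_tX_t^a$, which is positive definite on the quotient. Also $D(q)\ge\sum_{t,i}\max_lq_i^t(l)-C(\theta)$, which shows coercivity on representatives with zero mean over labels. So $D$ has a unique minimizer $q^*$, and it is analytic in $\theta$ by the implicit function theorem.

Let $q^{(i)}$ result from updating only pixel $i$, with step $1$. This equalizes the marginals at $i$, so it minimizes $D$ over that block. Jensen's inequality in each tree, as in [1], gives
$$D(q^+)-D(q)\le\alpha\sum_i\big(D(q^{(i)})-D(q)\big).$$
The right side is negative unless $q=q^*$. Continuity and coercivity imply that the iterates converge to $q^*$.

**Jacobians.** At $q^*$, the trees through a pixel have the same marginal there. Use the inner product $\langle a,b\rangle=\sum_{t,i}\mathbb E_t[a_i^t(l_i)b_i^t(l_i)]$. The derivative of $\nu_i^t(l)$ in direction $a$ is $\mathbb E_t[X_t^a\mid l_i=l]$. The linearized update is therefore $I-\alpha\mathcal S$, where
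$$\langle b,\mathcal Sa\rangle=\sum_t\mathbb E_t[X_t^bX_t^a]\qquad(a,b\in\mathcal H).$$
The operator $\mathcal S$ is symmetric, preserves $\mathcal H_0$, and is positive definite on $\mathcal H_0^\perp$. By Cauchy–Schwarz, $\alpha\mathcal S\le I$. The linearized update thus has spectrum in $[0,1)$ on the quotient.

The Jacobians obey $\nabla q_{k+1}=A_k\nabla q_k+B_k$, where $A_k$ and $B_k$ converge and $\lim A_k$ has spectral radius below one. They therefore converge to the solution of the limiting equation, which is $\nabla q^*$. The chain rule gives the claim for the outputs.

**Uniform bound.** Vary $\theta$ in a unit direction. Let $Y_t(\mathbf l)$ be the direct derivative of the scores, and let $a$ be the derivative of $q^*$. Differentiating the optimality condition gives
$$\sum_t\operatorname{Cov}_t(X_t^b,\,Y_t+X_t^a)=0\qquad\text{for all }b\in\mathcal H.$$
Hence $a$ and the constants $m_t=\mathbb E_t[Y_t+X_t^a]$ minimize $\sum_t\mathbb E_t(Y_t+X_t^a-m_t)^2$. In this least-squares problem, only the positive weights depend on $\gamma$ and $\theta$.

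The theorem of Stewart and Todd [16, 17] states that the weighted least-squares projections onto a fixed subspace have Euclidean norms bounded uniformly over all positive diagonal weights. The residuals $Y_t+X_t^a-m_t$ are thus bounded by a constant depending only on the decomposition and $L$. The total derivative of $\nu_i^t(l)$ is $m_t$ plus a conditional expectation of a residual. The softmax ignores the constants $m_t$, which gives the bound. ∎
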